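\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Counting Proof of the Degree Distribution\\ of Random Circular Arc Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independence of circular observations can be tested by joining them into arcs and examining the degrees in the resulting \textit{random circular arc graph} (RCAG). This test, due to Gehlot and Laha, rests on their theorem that the normalized degree of a vertex has the same explicit limit law for every continuous circular distribution. We prove the theorem by a single count of permutations: $k$ given arcs all miss another given arc with probability $2^{-k}/(2k+1)$. This number is the $k$th moment of $U^2/2$, where $U$ is uniform on $[0,1]$, and the limit law follows. The argument needs no conditioning on an arc, no law of large numbers or central limit theorem, and no reduction to the circular uniform distribution. It also gives the asymptotic independence of two degrees and the uniform convergence of the empirical degree distribution.
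\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of statistical inference presupposes independent and identically distributed (i.i.d.) observations. This holds equally for circular data, such as wind directions or the headings of animals \citep{Fisher}. In practice such data are often recorded in sequence, and their independence has to be checked. As the underlying distribution is seldom known, a useful check should behave in the same way whatever that distribution is.

\citet{GL} obtained checks of this kind from random circular arc graphs (RCAGs). Consecutive pairs of observations are read as arcs, and two arcs are joined by an edge when they meet. Their main theorem (Theorem 2.7, extended to general distributions in Corollary 2.8) concerns the degree $d(v)$ of a vertex in an RCAG with $n$ vertices. It states that $P(d(v)\le xn)$ tends to $0$ for $0\le x\le 1/2$, and to
\begin{equation}
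\label{eq:GL}
\frac52-2\sqrt{2(1-x)}-x-\frac12\left(1-\sqrt{2(1-x)}\right)^2
\end{equation}
for $1/2<x\le1$. On expanding the square, \eqref{eq:GL} reduces to $1-\sqrt{2(1-x)}$.

Their proof follows the plan used by \citet{Sch} for random interval graphs, which is set out in detail by \citet{Ili}. One fixes an arc and computes the conditional probability that another arc meets it. One then applies a limit theorem to the conditionally binomial degree, removes the conditioning, and computes the distribution of that conditional probability. \citet{Acan} also conditions on the length of a chord to treat degrees in random chord diagrams. For arcs, this plan can be shortened by transforming to the uniform distribution and rotating the circle, but each of its steps is still needed. The theory of graph limits supplies the limiting step in general \citep[Section 2.5]{DHJ13}, and leaves both computations to be done.

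In this paper, we replace all of these steps by one count of permutations and the method of moments. The two techniques are well known. That only the order of the endpoints matters was observed for intervals by \citet{Sch} and exploited by \citet{JSW}. That the moments of a degree distribution are densities of stars is used by \citet[Section 4]{DHJ09}, and we apply this idea to the complement of the graph. Moreover, \citet{GL} themselves find, by listing cases, the probabilities $1/6$ and $1/20$ that one or two arcs miss a given arc. Our contribution is the observation that, once the circle is cut at the end of the given arc, the count is immediate for any number of arcs and displays the limit law.

Section \ref{sec:RCAG} defines the graph and proves the main theorem; the whole proof consists of Lemma \ref{lem:count} and the short argument under Theorem \ref{thm:degree}. Section \ref{sec:tests} derives the convergence result behind the degree distribution test. Section \ref{sec:conc} concludes.

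\section{Random Circular Arc Graphs}
\label{sec:RCAG}

\subsection{Introduction and Basic Definitions}

Let $F$ be any continuous circular distribution, that is, one without atoms. A density is not required. Take i.i.d.\ points $\Theta_1,\Phi_1,\dots,\Theta_n,\Phi_n$ from $F$; they are distinct with probability one. Write $A_i$ for the closed arc that runs anticlockwise from $\Theta_i$ to $\Phi_i$. The \textit{random circular arc graph} has vertices $1,\dots,n$, and distinct vertices $i,j$ are adjacent if $A_i\cap A_j\neq\emptyset$. No vertex is adjacent to itself. The degree of $v$ is denoted by $d(v)$, and all limits are taken as $n\to\infty$.

We use the \textit{method of moments} only in its elementary bounded form. If $Y^{(n)}$ and $Y$ take values in $[0,1]^r$, and every mixed moment of $Y^{(n)}$ converges to that of $Y$, then $Y^{(n)}$ converges in distribution to $Y$. Indeed, $E[g(Y^{(n)})]\to E[g(Y)]$ then holds for every polynomial $g$, and hence for every continuous $g$ by the Weierstrass approximation theorem.

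\subsection{Edge probability}

We start with the probability that several edges at one vertex are all absent.

\begin{lemma}
\label{lem:count}
Let $v,i_1,\dots,i_k$ be distinct vertices. The probability that none of $i_1,\dots,i_k$ is adjacent to $v$ is
$$q_k=\frac{1}{2^k(2k+1)}.$$
\end{lemma}

\begin{proof}
Walk once around the circle anticlockwise from $\Phi_v$, and list the other $2k+1$ endpoints of these arcs as they are met. Permuting these endpoints does not change the joint distribution of the sample, so all $(2k+1)!$ lists are equally likely.

The complement of $A_v$ is the part of the walk before $\Theta_v$. Thus $A_i$ misses $A_v$ exactly when $\Theta_i,\Phi_i,\Theta_v$ are met in this order. All $k$ arcs therefore miss $A_v$ exactly when $\Theta_v$ comes last and each $\Theta_{i_j}$ comes before $\Phi_{i_j}$. There are $(2k)!/2^k$ such lists, and dividing by $(2k+1)!$ gives $q_k$.
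\end{proof}

In particular, the edge probability is $1-q_1=5/6$, and two edges with one common vertex are dependent because $q_2=1/20\ne q_1^2$. These are the results of Lemmas 2.1--2.3 of \citet{GL}.

\subsection{Degree of a vertex}

The numbers $q_k$ are the limiting moments of the proportion of non-neighbours of a vertex. This gives the main theorem.

\begin{theorem}
\label{thm:degree}
For every continuous circular distribution $F$, every vertex $v$ and every $x\in[0,1]$,
$$\lim_{n\to\infty}P(d(v)\le xn)=F^*(x):=
\begin{cases}
0, & \text{if } x\le 1/2,\\
1-\sqrt{2(1-x)}, & \text{if } x>1/2.
\end{cases}$$
\end{theorem}

\begin{proof}
Let $Y_v=1-d(v)/n$, the proportion of the $n$ vertices that are not adjacent to $v$. For fixed $k\geq1$, expanding the $k$th power gives
$$E(Y_v^k)=\frac1{n^k}\sum_{i_1,\dots,i_k=1}^{n}P(\text{none of } i_1,\dots,i_k \text{ is adjacent to } v).$$
In all but $O(n^{k-1})$ of the $n^k$ terms, the vertices $v,i_1,\dots,i_k$ are distinct and the term equals $q_k$ by Lemma \ref{lem:count}. The remaining terms lie in $[0,1]$. Hence, with $U$ uniform on $[0,1]$,
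$$E(Y_v^k)\longrightarrow\frac{1}{2^k(2k+1)}=E\left[(U^2/2)^k\right].$$
By the method of moments, $Y_v$ converges in distribution to $U^2/2$. As this limit has no atoms,
$$P(d(v)\le xn)=P(Y_v\ge 1-x)\longrightarrow P\left(U\ge\sqrt{2(1-x)}\right)=F^*(x).\qedhere$$
\end{proof}

The same expansion applies to two vertices. The case $x=y$ of the next result is Theorem 2.9 of \citet{GL}.

\begin{theorem}
\label{thm:joint}
For distinct vertices $v,w$ and all $x,y\in[0,1]$,
$$\lim_{n\to\infty}P(d(v)\le xn,\ d(w)\le yn)=F^*(x)F^*(y).$$
\end{theorem}

\begin{proof}
Fix $k,l\ge0$. The moment $E(Y_v^kY_w^l)$ is the average, over all $i_1,\dots,i_k,j_1,\dots,j_l$, of the probability that no $i_s$ is adjacent to $v$ and no $j_t$ is adjacent to $w$. Except in a fraction $O(1/n)$ of the terms, all $k+l+2$ vertices are distinct. The two events then depend on disjoint sets of arcs, so they are independent. Thus $E(Y_v^kY_w^l)\to q_kq_l$, and $(Y_v,Y_w)$ converges in distribution to a pair of independent copies of $U^2/2$. Neither coordinate of the limit has atoms, so $P(Y_v\ge1-x,\ Y_w\ge1-y)\to F^*(x)F^*(y)$.
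\end{proof}

\section{Tests for Randomness}
\label{sec:tests}

The degree distribution test of \citet{GL} compares $F^*$ with the empirical distribution
$$\hat F_n(x)=\frac1n\sum_{v=1}^n I(d(v)\le xn),$$
where $I$ denotes the indicator of an event. Their Theorem 3.1 gives convergence in probability at each $x$, under a side condition on the convergence of the $n$ marginal distributions. Since the vertices play symmetric roles, no such condition is needed. The convergence is also uniform, by the usual monotonicity argument.

\begin{theorem}
\label{thm:emp}
For every continuous circular distribution $F$,
$$\sup_{0\le x\le1}\left|\hat F_n(x)-F^*(x)\right|\longrightarrow0\quad\text{in probability.}$$
\end{theorem}

\begin{proof}
Fix $x\in[0,1]$. By symmetry and Theorems \ref{thm:degree} and \ref{thm:joint},
\begin{align*}
E[\hat F_n(x)]&=P(d(1)\le xn)\longrightarrow F^*(x),\\
E[\hat F_n(x)^2]&=\frac1nP(d(1)\le xn)+\frac{n-1}{n}P(d(1)\le xn,\ d(2)\le xn)\longrightarrow F^*(x)^2.
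\end{align*}
Hence $\hat F_n(x)\to F^*(x)$ in mean square. Given $\epsilon>0$, use the continuity of $F^*$ to choose $0=x_0<\dots<x_m=1$ with $F^*(x_j)-F^*(x_{j-1})\le\epsilon$ for all $j$. Both functions are nondecreasing, so
$$\sup_{0\le x\le1}\left|\hat F_n(x)-F^*(x)\right|\le\epsilon+\max_{0\le j\le m}\left|\hat F_n(x_j)-F^*(x_j)\right|,$$
and the maximum tends to zero in probability.
\end{proof}

\begin{remark}
As in the interval case \citep{Sch}, the graph is determined by the order of the $2n$ endpoints in $[0,2\pi)$. This order is uniformly distributed for every exchangeable sample that almost surely has no ties. The distribution of the graph is therefore the same for all such samples, at every $n$, and all the results above hold for them. It follows that a test based on the graph can be calibrated with circular uniform data, and that it cannot distinguish such a sample from an i.i.d.\ one.
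\end{remark}

\section{Concluding Remarks}
\label{sec:conc}

We have derived the edge probability of an RCAG, the limiting distribution of one and of two degrees, and the convergence of the empirical degree distribution from the single identity $q_k=2^{-k}/(2k+1)$. Its two factors explain the form of the limit $1-U^2/2$ of $d(v)/n$. The factor $1/(2k+1)$ is the chance that $\Theta_v$ is met last, and it accounts for $U^2$. The factor $2^{-k}$ is the chance that all $k$ arcs are suitably oriented, and it accounts for the division by two. The distribution $F$ never enters the calculation.

A natural next question is whether counts of the same kind can describe the null distribution of the Hellinger statistic of \citet{GL}, whose critical values they obtain by simulation.

\end{document}
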